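# Mutation-Only Evolution Strategies on Ill-Conditioned Convex Functions: Nearly Tight and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study all algorithms for minimization in ℝⁿ that create search points only by isotropic mutation and learn about them only through their function values. Population, memory, selection and step-size control are arbitrary, and the values are exact.

Take the convex functions whose excess over the minimum lies between 1 and √κ times the distance from the optimum, where 2 ≤ κ ≤ exp(n^{1/20}). With Gaussian mutations, every such algorithm needs (nκ)^{1−O(ln ln(nκ)/ln n)} evaluations in the worst case to halve this distance. The hard function is a non-smooth weighted sum of Euclidean norms. Conversely, O(nκ ln κ) evaluations suffice for a (1,2) ES that knows κ and the initial distance. For polynomial κ the complexity is therefore nκ up to polylogarithmic factors.

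For positive definite quadratic forms and arbitrary isotropic mutations we prove a bound that is weaker in κ but still exponential: some forms of condition number 2^{O(n²)} require 2^{Ω(n)} evaluations. With two-parent recombination, poly(n, ln κ) evaluations suffice in both settings.

**Categories and Subject Descriptors:** Analysis of Algorithms and Problem Complexity; Optimization; Evolution Strategies

## 1. INTRODUCTION

An evolution strategy (ES) with isotropic mutations slows down when the level sets of the objective function are long and narrow. The usual remedies, recombination and covariance matrix adaptation (Hansen and Ostermeier, 1996), change the way offspring are created. We ask whether such a change is necessary, or whether a good population structure, selection scheme and step-size control could do the same job.

Jägersküpper (2006a) proved that the (1+λ) ES and the (1,λ) ES need Ω(nλ/ln λ) evaluations to halve the approximation error. His proof extends the family trees of Witt (2006) and discards the objective function, so it cannot register conditioning. The same holds for the general bounds of Teytaud and Gelly (2006) and Jägersküpper (2008).

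Bounds that do register conditioning concern particular strategies. The (1+1) ES with the 1/5-rule takes Θ(κn) evaluations on a quadratic form with two eigenvalues of ratio κ and equal multiplicity (Jägersküpper, 2006b). Morinaga et al. (2021, 2022) obtain runtime upper bounds of order nκ on convex quadratics and on smooth strongly convex functions. Lower bounds for unrestricted algorithms cannot settle our question, since these algorithms need only poly(n, ln κ) values (Protasov, 1996). On quadratics their complexity saturates at Θ(n²) (Dorn et al., 2026).

We therefore use the continuous counterpart of the unary unbiased black-box model of Lehre and Witt (2012). This model permits more than one might expect. A nested ES can make a long mutation, let an inner ES repair the damage in the steep directions, and only then judge the mutation. An algorithm can also grow side branches merely to estimate where their root lies. Such procedures can call each other recursively.

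We prove that, for Gaussian mutations and in the worst case over convex functions, all of this gains almost nothing over an ES with one parent and two offspring. For every ε > 0, the bound κ^{1−ε} holds already in dimension polylogarithmic in κ. A second, simpler argument gives an exponential lower bound on quadratic forms. We know of no earlier bound for this model that is superpolynomial in n and ln κ on convex functions.

Section 2 defines the model and Section 3 provides two tools. The lower bounds follow in Section 4, the upper bounds in Section 5, and open questions in Section 6.

## 2. ALGORITHMS, FITNESS LANDSCAPES

**DEFINITION 1.** A *mutation-only algorithm* starts at x(0) ∈ ℝⁿ and does the following for v = 1, 2, …

1. It chooses a parent p(v) < v and a strength σ_v > 0, as measurable functions of f(x(0)), …, f(x(v−1)) and of its own random seed.
2. The point x(v) := x(p(v)) + σ_v z_v is created.
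3. It is told f(x(v)).

The z_v are independent. They are standard normal for *Gaussian mutations*, and uniform on the unit sphere for *arbitrary isotropic mutations*. The algorithm may know f and x(0), but it does not see the z_v.

Since σ_v may be random, the second variant covers every isotropic distribution, and the first covers Gaussian scale mixtures such as the multivariate Cauchy distribution. The definition includes (μ+λ) and (μ,λ) strategies with success rules or self-adaptation, nested strategies, island models and simulated annealing. It excludes recombination, and it excludes rules that read the mutation vectors, such as cumulative step-size adaptation.

The indices v are the nodes of the *family tree*. We write u ≺ w if u is a proper ancestor of w.

Let 𝒞(n,κ) be the class of convex f: ℝⁿ → ℝ with a minimizer x\* such that

|x − x\*| ≤ f(x) − f(x\*) ≤ √κ·|x − x\*| for all x.

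These functions are √κ-Lipschitz. Up to a monotone transformation, the class contains every positive definite quadratic form of condition number κ. Our hard function is a tower of sharp ridges. For x = (x₁, …, x_k) with *blocks* x_i ∈ ℝᵐ, it is

F(x) := Σ_{i=1}^k a_i |x_i|, where a_i := q^{i−1}.

We write X_i(v) := |x_i(v)|. All blocks of a starting point are assumed to be nonzero.

## 3. PRELIMINARIES

Throughout, O(·) hides absolute constants. For this section and Section 4.1, fix integers k ≥ 1, m, M and a real L with

L ≥ C₀k² ln m, 4 ≤ M ≤ m/L², and put q := L⁵√M. (1)

Here C₀ is a sufficiently large absolute constant. Let γ := 4√(L/m).

A step from x to x′ = x + Δ in ℝᵐ, with *nominal length* ℓ, is *typical* if

|⟨x/|x|, Δ⟩| ≤ γℓ and ||Δ|² − ℓ²| ≤ γℓ².

If Δ ~ N(0, (ℓ²/m)I), the step is typical with probability at least 1 − 4e^{−L}, by the usual normal and χ² tail bounds.

Suppose J consecutive typical steps lead from x to x′, and ℓ² is the sum of their squared nominal lengths. Then

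||x′| − √(|x|² + ℓ²)| ≤ 3γ√J·ℓ and |x′ − x| ≤ 2√J·ℓ. (2)

For J = 1, expand |x + Δ|². For larger J, use that r ↦ √(r² + ℓ²) is 1-Lipschitz, and apply Cauchy–Schwarz. By (1),

|x′| ≥ ½√(|x|² + ℓ²) if J ≤ 2M. (3)

The first tool says that a small radial shift of both ends of a typical step hardly changes its likelihood. Let T_c x := x − c·x/|x|, and let φ(x,·) be the density of N(x, (ℓ²/m)I).

**LEMMA 1.** *Let the step from x to x′ be typical, β ≤ m⁻², |c₀| = O(β|x|) and |c − c₀| ≤ βℓ. Then |c| = O(β|x′|), the vectors T_c x′ − T_{c₀}x and x′ − x differ by O(βℓ), and*

φ(T_{c₀}x, T_c x′)·det DT_c(x′) = e^{O(β√(mL))}·φ(x, x′).

Two laws P and Q are *(ε,δ)-close* if P(A) ≤ e^ε Q(A) + δ and Q(A) ≤ e^ε P(A) + δ for all events A. This is the notion used in differential privacy. The second tool is a martingale form of the square-root composition principle of Dwork, Rothblum and Vadhan (2010).

**LEMMA 2.** *Let P and Q be laws of a finite sequence of observations, and let S be the sum of the squared increments of their log-likelihood ratio. Let εL ≤ 1/10.*

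*(a) If P and Q are (ε,δ)-close, then under either law S = O(Lε²), except with probability O(e^{−L} + δ/ε³).*

*(b) If under both laws S ≤ ε² except with probability δ, then P and Q are (4Lε, O(e^{−L} + δ/ε))-close.*

Both lemmas are proved in the appendix. We also use the following *fixed-tree principle*. Suppose the family tree is a function of certain observed variables. Then their joint density is the one they would have on a fixed tree, evaluated at the tree they produce. Indeed, both densities are the product of the transition densities along the edges, with the unobserved variables integrated out.

## 4. LOWER BOUNDS

### 4.1 Convex functions

A block that does not influence the observed values performs a free random walk, which in high dimension does not approach the origin. We show that the steeper blocks hide block i for about

t_i := M^{k−i}

mutations. The induction has two halves. If the steeper blocks can hide a small signal, then they hide the fluctuations of block i. Hence block i moves freely, and its own noise then hides an even smaller signal for M times as long.

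The main difficulty is to lose only a factor of about √M in the signal size when the time grows by M. A loss of M would give a bound of order √κ instead of κ.

For u ≺ w, let ℓ(u,w)² be m times the sum of the σ_v² along the path from u to w. This path is *typical for block i* if the step from x_i(u) to x_i(w) with nominal length ℓ(u,w) is typical.

**Game i.** A player grows a family tree with Gaussian mutations in the blocks i, …, k, from a known start. With each mutation v it announces a number g(v), and g(0) = 0. In *world* θ ∈ {0,1} it is then told

y(v) = Σ_{l≥i} a_l X_l(v) + θ·g(v).

At any time it may quit, or *open* an existing node v, which reveals X_l(v) for all l > i. The *signal* g has *size* β if

|g(w) − g(u)| ≤ β·a_i·ℓ(u,w) for all u ≺ w.

The transcript consists of the player's seed and everything it is told.

Put β_i := m⁻³q⁻ⁱ, δ_{k+1} := e^{−L} and δ_i := m^{C₁k}δ_{i+1}, for a large absolute constant C₁. We prove the following statement by downward induction, regarding A(k+1) as true.

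> **A(i).** Let 1 ≤ t ≤ Mt_i, R ≤ 2, β_i ≤ β ≤ 1, and ε := L³β√(m(t/t_i + R)) ≤ 1. If a player of game i uses at most t mutations, at most R openings and a signal of size β, then its transcripts in the two worlds are (ε,δ_i)-close.

While working on level i, we call a probability *negligible* if it is at most m^{O(k)}δ_{i+1}. Note that Mt_i and 1/β_i are both m^{O(k)}.

**LEMMA 3.** *Assume A(i+1). Consider either world of game i, with any number t of mutations and R of openings. Except with t times a negligible probability, a path is typical for block i whenever its mutations lie among t_i consecutive ones and no opening occurs between them. Every path then splits into at most t/t_i + R + 1 typical paths.*

PROOF. For i = k the paths in question are single mutations. Let i < k, and fix the first mutation r of the path. Let u := p(r). Condition on everything before r. Draw the later mutations outside the subtree of r from a separate stream, and condition on that stream too.

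Until the next opening, and for at most t_i mutations, the subtree is then grown by the following player of game i+1. It simulates block i itself and announces the signal a_i·s(v), where

s(v) := X_i(v) − X̄(v) and X̄(v) := √(X_i(u)² + ℓ(u,v)²).

It adds a_iX̄(v) + θg(v) to each answer and passes the result to the original player. As soon as its simulation produces an atypical path, it quits without announcing that node.

We bound the size of this signal. Let v ≺ w, ℓ := ℓ(v,w) and h(ρ) := √(ρ² + ℓ²) − ρ. Then

s(w) − s(v) = [X_i(w) − √(X_i(v)² + ℓ²)] + h(X_i(v)) − h(X̄(v)).

By (2), the bracket is at most 3γℓ in absolute value, and |s(v)| ≤ 3γX̄(v). Since |h′(ρ)| ≤ ℓ/ρ, we get |s(w) − s(v)| ≤ 9γℓ. So the signal has size 9γ/q in game i+1, and A(i+1) applies with ε = 36L^{−3/2} ≤ 1.

World 1 of this game is the true process. In its world 0, the answers passed on do not involve the mutations of block i, so the player quits with probability at most 4t_i²e^{−L}. Hence it quits with negligible probability in world 1. A union bound over r gives the first claim, and greedy splitting gives the second. □

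We will cut the tree into pieces, each of which is a **short game**. This is game i with the following changes.

- There are at most s mutations, 1 ≤ s ≤ t_i, and at most R ≤ 2 openings. The root is not opened, and a second opened node must be a proper ancestor of the first.
- The value g(0) need not vanish. With c := g/a_i, block i starts at x⁰ in world 0 and at x¹ = T_{c(0)}x⁰ in world 1, so y(0) is the same in both. We require |c(0)| ≤ 4β·min(|x⁰|, |x¹|).

**LEMMA 4.** *Assume A(i+1), and let the signal have size β ∈ [β_i, 2β_i]. Then the two worlds of a short game are (ε,δ)-close with ε = O(β√(mL(s/t_i + R))) and δ negligible.*

PROOF. Replacing g by −g and subtracting g from the answers exchanges the worlds. So it suffices to bound world 0 by world 1. For i = k there is one mutation, and the claim is Lemma 1, because a_k|T_c x′| + g = a_k|x′|.

Let i < k. We would like to shift block i at the opened nodes, but the paths to these nodes are not known in advance. We therefore perturb block i slightly on the whole tree.

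Let B(v) be the sum of the block-i mutations on the path to v, and let B̃ be an independent copy of B on the same tree. With α := C₂β√m for a large absolute constant C₂, put

B′ := √(1−α²)·B + αB̃, Y^θ := a_i|x^θ + B| + θg, Y′ := a_i|x⁰ + B′|.

In world θ we have y = Y^θ + Σ_{l>i} a_l X_l. Opening v thus amounts to learning Y^θ(v) and the X_l(v) with l > i+1. Call this experiment E_θ. Let E′_θ be the same experiment, except that y is computed with Y′ in place of Y^θ. Openings in E′_θ still report Y^θ.

*Step 1: E_θ and E′_θ are close.* They are the two worlds of game i+1 for a player that simulates B and B̃ and announces Y′ − Y^θ. We bound this signal in E_θ.

Write x := x^θ + B, e := x/|x| and

h := x⁰ + B′ − x = αB̃ + (x⁰ − x^θ − α′B), where α′ := 1 − √(1−α²) ≤ α² ≤ β.

Let Δ denote the increment along a path v ≺ w, and let ℓ := ℓ(v,w). By Lemma 3, (2) and (3), except with negligible probability all paths satisfy

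|Δx| ≤ 4ℓ, |x(v)| ≥ ½√(|x^θ|² + ℓ(0,v)²), and hence |Δe| ≤ 8ℓ/|x(v)|.

In E_θ the normal vectors that drive B̃ are independent of the tree and of x. Given the tree and x, the increment Δ⟨e,B̃⟩ is therefore centered normal with variance

(ℓ² + |Δe|²ℓ(0,v)²)/m = O(ℓ²/m).

So we may also assume that all paths satisfy Δ⟨e,B̃⟩ = O(γℓ) and |ΔB̃| ≤ 2ℓ. It follows that

|h| = O(α|x|), |Δh| = O(αℓ), and Δ⟨e,h⟩ = O((αγ + β)ℓ).

Now consider the remainder |x+h| − |x| − ⟨e,h⟩. Where |h| = O(α|x|), it is O(α²|x|), its x-gradient is O(α²), and its h-gradient is O(α). Its increment is thus O(α²ℓ). This follows from the gradient bounds if |Δx| ≤ |x(v)|/2, and from the size bound otherwise.

Altogether, |Δ(Y′ − Y^θ)| = O(β√L·a_iℓ) ≤ Lβa_iℓ. Let the player quit if this bound is about to fail, and apply A(i+1) with size Lβ/q. Quitting has negligible probability in E_θ, and by closeness also in E′_θ. Hence E_θ and E′_θ, including B and B′, are (ε′,δ′)-close with

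ε′ := β√(m(s/t_i + R)) and δ′ negligible.

On transcripts without an opening, E′₀ and E′₁ coincide, which proves the claim for those.

*Step 2: transcripts with openings.* Fix the indices of the opened nodes. There are m^{O(k)} choices, and we sum over them at the end. Let U collect the values of x^θ + B at these nodes, and U′ the values of B′. Let ω collect the original player's seed, the answers y and the revealed X_l with l > i+1.

By the fixed-tree principle, the densities of (ω, U, U′) have the form

φ_θ(U)·K_θ(U,U′)·ψ_θ(ω|U) in E_θ, and φ_θ(U)·K_θ(U,U′)·ψ′(ω|U′) in E′_θ.

Here φ_θ is the Gaussian density of U, K_θ is the conditional density of U′, and all factors refer to the tree produced by the transcript. We have used that, on a fixed tree, B is independent of U′ given U, and B′ is independent of U given U′. The factor ψ′ does not depend on θ.

Let T apply T_{c(v)} to the component of U at each opened node v. These c(v) were announced before the first opening, so they are functions of ω. Let 𝒢 be the event that the one or two consecutive paths joining the root and the opened nodes are typical. By Lemma 3, 𝒢 fails in E₀ with negligible probability.

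On 𝒢 the map T is injective. Moreover, (ω,U) in world 0 and (ω,TU) in world 1 give the same transcript, and hence the same tree. Lemma 1 yields

φ₀(U) ≤ e^{ε″}·φ₁(TU)·det DT(U), with ε″ = O(β√(mL)).

Under K₀(U,·) and K₁(TU,·), the increments of B′ along the one or two paths are independent Gaussians with covariance (α²ℓ²/m)I. By Lemma 1, their means differ by O(βℓ). For C₂ large, the two laws have total variation distance at most 1/2. So there is a probability density K_\*(U,·) that is at most twice each of them.

Let A be an event of transcripts. Integrating over A ∩ 𝒢 gives

P₀(A ∩ 𝒢) = ∫ φ₀K_\*ψ₀

≤ e^{ε′} ∫ φ₀K_\*ψ′ + 2δ′

≤ e^{ε′+ε″} ∫ (φ₁∘T)(det DT)·K_\*ψ′ + 2δ′

≤ e^{ε′+ε″}(e^{ε′}P₁(A) + 2δ′) + 2δ′.

The first inequality uses ∫ φ₀K₀(ψ₀ − e^{ε′}ψ′)₊ ≤ δ′. The last uses the substitution U ↦ TU and ∫ φ₁K₁(ψ′ − e^{ε′}ψ₁)₊ ≤ δ′. Both integral bounds restate Step 1. □

**LEMMA 5.** *A(i+1) implies A(i).*

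PROOF. Let J := ⌊β/β_i⌋ = m^{O(k)}. We may pass from world 0 to world 1 in J stages, each adding the signal g/J. As ε is linear in β, it suffices to treat β ∈ [β_i, 2β_i] and obtain a negligible δ.

*Cutting the tree.* We enlarge the transcript by extra openings that are not shown to the player. The root counts as opened. For i = k, every node counts as opened and every mutation is a piece of its own.

For i < k, a *piece* is a connected component of unopened nodes. We maintain that at most one opened node, its *lower end*, has its parent in a given piece. There are two rules.

1. Before a node z is opened in a piece with lower end w, open the last common ancestor of z and w, unless it is z itself. This preserves the invariant.
2. When a piece reaches t_i − 1 nodes, open a node whose removal leaves components of at most half that size.

Consider the sum over all pieces of (size − (t_i−1)/2)₊. A mutation increases it by at most 1, no opening increases it, and rule 2 decreases it by (t_i−1)/2. Hence there are O(t/t_i + R) openings in all.

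A piece ceases to exist when one of its nodes is opened. Each opening ends one piece and creates at most two pieces with a lower end. So only O(t/t_i + R) pieces have a lower end or are ever ended. The other pieces are disjoint and have at most t nodes in total.

*Each piece is a short game.* The radii (X_i, …, X_k) form a Markov chain along the tree. In either world, the data at an opened node determine all of them. By the fixed-tree principle, the likelihood factorizes over the pieces and the edges between opened nodes. An observation therefore changes the log-likelihood ratio exactly as it changes that of its own piece.

Fix a top node r, a lower end w (or none), and a size s. Condition on the run before r, and let u := p(r). By Lemma 3 and (3), except with negligible probability,

|g(u)|/a_i ≤ βℓ(0,u) ≤ 2βX_i(u).

This gives the starting condition of a short game with root u.

The mutations of this game are the first s in the subtree of r that are not strictly below w. The node w is opened when it is created. The player simulates the rest of the run in the true world, which is possible because the rest depends on these nodes only through their y-values and the radii at w. The game stops when the simulated run opens another of its nodes. That opening is included if there is no w, or if the node is an ancestor of w. For pieces that are never ended, we use the version without this last opening.

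Apply Lemma 4 and Lemma 2(a), with a union bound over r, w and s. Except with negligible probability, every piece that reaches size s contributes

O(L²β²m(s/t_i + R′))

to the sum of the squared increments of the log-likelihood ratio. Here R′ = 2 if the piece has a lower end or is ever ended, and R′ = 0 otherwise.

Summing over the pieces gives S = O(L²β²m(t/t_i + R)) in both worlds. By Lemma 2(b), the enlarged transcripts are close with ε = O(L²β√(m(t/t_i + R))) and negligible δ. The original transcripts are functions of the enlarged ones, so A(i) follows. □

**THEOREM 1.** *Assume (1), and let b ≥ 1. Let a mutation-only algorithm with Gaussian mutations run on F for N ≤ b·mM^{k−1}/L² mutations. With probability at least 1 − be^{−L/2}, every point it creates satisfies |x₁| ≥ 2^{−b/2}|x₁(0)|.*

PROOF. By Lemma 5, A(2) holds, and δ₂ ≤ m^{C₁k²}e^{−L}. The run is world 0 of game 1 without openings. By Lemma 3, every path splits into at most N/t₁ + 1 paths that are typical for block 1. The exceptional probability is at most b·m^{O(k²)}e^{−L} ≤ be^{−L/2}.

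By (2), a typical step multiplies X₁ by at least

min_{ℓ≥0} (√(1+ℓ²) − 3γℓ) = √(1−9γ²) ≥ e^{−144L/m}.

The total factor is at least exp(−144(b/L + L/m)) ≥ 2^{−b/2}. □

**THEOREM 2.** *There is an absolute constant C such that the following holds for n large enough and 2 ≤ κ ≤ exp(n^{1/20}). For some f ∈ 𝒞(n,κ), some starting point and every b ≥ 1, each mutation-only algorithm with Gaussian mutations needs at least*

b·(nκ)^{1 − C·ln ln(nκ)/ln n}

*evaluations to reduce the distance from the optimum to a 2^{−b}-fraction, with probability at least 1 − b·exp(−ln²(nκ)).*

PROOF. Put

k := 1 + ⌈2 ln κ/ln n⌉, m := ⌊n/k⌋, L := C₀(k ln n)², M := ⌊(κ/2)^{1/(k−1)}/L¹⁰⌋.

Then ln(nκ) ≤ k ln n ≤ 2 ln(nκ), and M ≤ √n ≤ m/L².

Suppose M ≥ 4. Let f be F plus the Euclidean norm of the n − km remaining coordinates. An algorithm can simulate this extra summand, so Theorem 1 still applies. Since 1 + Σa_i² ≤ 2q^{2(k−1)} ≤ κ, we have f ∈ 𝒞(n,κ). Choose a start with |x₁(0)| > |x(0)|/√2. Theorem 1 gives the lower bound

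b·mM^{k−1}/L² ≥ b·nκ·L^{−O(k)}.

If M < 4, then κ ≤ L^{O(k)}. Theorem 1 for a single block of dimension n then gives the same bound.

Finally, k ln L = O(ln(nκ)·ln ln(nκ)/ln n). □

In particular, the bound is bnκ/polylog(n) if κ = poly(n). For every fixed ε > 0 it is at least b(nκ)^{1−ε} as long as κ ≤ exp(n^c), where c = c(ε) > 0.

### 4.2 Quadratic forms

Exponential runtimes are not caused by the kinks of F or by the Gaussian distribution. For m ≥ 5 and k ≥ 1, put

N := m^k, D := N⁵, ξ := D²⁰, and G(x) := Σ_{j=0}^k ξ^j|x_j|².

The blocks x₁, …, x_k have dimension m, and x₀ has dimension ⌈4 log₂D⌉ + 2.

**THEOREM 3.** *Let a mutation-only algorithm with arbitrary isotropic mutations run on G for N mutations. With probability 1 − O(1/N), every point it creates satisfies |x₀| > |x₀(0)|/2.*

For m = 5 we have n ≤ 52k + 3. So 2^{Ω(n)} evaluations are needed at condition number 2^{O(n²)}. For fixed k, Ω(n^k) evaluations are needed at a polynomial condition number.

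PROOF. Write mutation v in block j as ℓ_{v,j} times a uniform unit vector. These unit vectors are independent of each other and of the ratios ℓ_{v,j}/σ_v. Each ratio is below 1/D with probability O(√n/D). We condition on all the ratios and assume that none is below 1/D.

Let r₀ := 2^{−1/4}, and r_j := D^{−1/(m−2)} for j ≥ 1. Note that 1 − r_j ≥ 1/(2m). We use the following terms.

- A path u ≺ w is a *j-dip* if X_j(w) ≤ r_jX_j(u).
- It is a *j-descent* if X_j(w) ≤ D⁻⁷X_j(u).
- A node z is *j-hot* if X_j(z) ≤ D²X_{j+1}(z).

A sum Z of independent isotropic vectors in ℝ^d is isotropic (Jägersküpper, 2006a, Corollary 1). Hence E|x+Z|^{2−d} ≤ |x|^{2−d} for d ≥ 3, by Newton's theorem. So a path chosen independently of the directions in block j is a j-dip with probability at most 1/D. In particular, we may assume that no single edge is a dip.

*Claim.* Fix j < k and a node z. Except with probability O(N/D), the following holds. If z is j-hot and z ≺ w is a j-dip, then the subtree of z contains a (j+1)-descent that ends at a node with index at most w.

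To prove this, condition on the run up to z, on the later directions outside the subtree, and on the directions in all blocks other than j and j+1. An observation in the subtree is then equivalent to

E := X_{j+1}² + X_j²/ξ.

Stop at the first (j+1)-descent in the subtree. Before that, let p be a node of the subtree, and let H be the maximum of X_{j+1} on the path from z to p. Every edge of this path has ℓ_{v,j} ≤ Dℓ_{v,j+1} ≤ 2DH. Therefore

X_j(p) ≤ (D² + 2ND)H ≤ 2D⁹X_{j+1}(p).

Let v be a child of p, and reveal its direction in block j first. Then

E(v) = E(p) + ℓ_{v,j+1}² + ℓ_{v,j}²/ξ + 2ℓ_{v,j+1}√E(p)·(aζ + a′).

Here ζ is a coordinate of a fresh uniform unit vector in ℝᵐ, while a and a′ are known and satisfy 0 ≤ 1 − a ≤ 4D¹⁸/ξ and |a′| ≤ 2D¹⁰/ξ.

The density of ζ is symmetric and unimodal with maximum O(√m). Replacing aζ + a′ by ζ thus changes its law by O(√m/D²) in total variation. After this replacement in all N steps, the observations do not depend on the directions in block j. A j-dip from z then has probability at most N/D, which proves the claim.

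Since k, n = O(N), all the exceptional events together have probability O(1/N). Assume that none of them occurs.

On any path, starting at u₀, let u_{h+1} be the first node for which u_h ≺ u_{h+1} is a j-dip. As no single edge is a dip, X_j(u_{h+1}) > r_j²X_j(u_h). Hence u₂ exists on a path that halves X₀. For j ≥ 1, the node u_{2m} exists on every j-descent, because r_j^{4m} ≥ D⁻⁷.

Let j < k, and let ℓ be the largest ℓ_{v,j} between u_h and u_{h+1}. Then ℓ ≥ X_j(u_h)/(2mN). One endpoint z of this edge has X_{j+1}(z) ≥ ℓ/(2D), while X_j(z) ≤ (2m+1)Nℓ. So z is j-hot. Moreover, z ≺ u_{h+2} is a j-dip, because X_j(z) ≥ X_j(u_{h+1}). By the claim, a (j+1)-descent is created between the times u_h and u_{h+2}.

Thus, for 1 ≤ j < k, the time interval of a j-descent contains m non-overlapping intervals of (j+1)-descents. A k-descent takes at least 2m mutations, so a 1-descent takes at least 2m^k > N. Halving X₀ requires a 1-descent and is therefore impossible. □

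## 5. UPPER BOUNDS

Theorem 2 is nearly matched by a (1,2) ES with randomized selection. Let D₀ ≥ |x(0) − x\*| be known, and put A := 2√(ln(32κ)). Phase h = 0, 1, … uses D := 2^{−h}D₀ and σ := D/(32nA√κ). It repeats the following ⌈256nA²κ⌉ times.

1. Create two Gaussian offspring x + σz and x + σz′ of the current point x.
2. Let Z := (f(x+σz) − f(x+σz′))/(σ√κ), and let ψ be Z/A clipped to [−1,1].
3. Select the first offspring with probability (1−ψ)/2, and otherwise the second.

The analysis uses Gaussian smoothing, as in Nesterov and Spokoiny (2017), and the concentration of two-point differences, as in Shamir (2017).

**THEOREM 4.** *Let f ∈ 𝒞(n,κ) with κ ≥ 2. After b phases, that is, after O(bnκ ln κ) evaluations, the current point is within 2^{−b}D₀ of x\* with probability 1 − O(be^{−Ω(n)}).*

PROOF. Assume x\* = 0 and f(0) = 0. By antisymmetry, the expected step is −σE[ψz]. Gaussian integration by parts and convexity give

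√κ·E[Z⟨z,x⟩] = E⟨∇f(x+σz), x⟩ ≥ E f(x+σz) − E f(σz) ≥ |x| − σ√(κn).

Gaussian concentration gives P(|Z| > s) ≤ 2e^{−s²/4}. By Cauchy–Schwarz, clipping Z to [−A,A] therefore changes E[Z⟨z,x⟩] by at most

|x|·(8e^{−A²/4})^{1/2} = |x|/(2√κ).

Hence the expected change of |x|² is at most −σ|x|/(A√κ) + 4nσ². With d := D²/(256nA²κ), this is always at most d, and it is at most −d when |x| ≥ D/4.

Suppose a phase starts with |x| ≤ D, and stop it if |x| exceeds 2D. The martingale part of |x|² has conditionally subexponential increments of scale O(σD). The squares of these scales sum to O(D⁴/n). By Bernstein's maximal inequality, the martingale stays within ±D²/40 with probability 1 − O(e^{−Ω(n)}).

On this event the phase is never stopped, and |x| falls below D/4 at some time. Afterwards |x|² stays below D²/16 + d + D²/20 < D²/4. □

Now allow two-parent recombination, which creates x + τ(y − x) from two points x, y and a chosen real τ. Make n Gaussian mutations of x(0), and use them as a coordinate system. Any point with prescribed coordinates can be built by O(n) recombinations. With probability 1 − O(1/n), the coordinate change has polynomial condition number (Edelman, 1988).

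A convex function on a ball can be minimized to relative accuracy ε with poly(n, ln(1/ε)) values (Protasov, 1996). So, given κ and D₀, poly(n, ln κ, b) evaluations suffice on 𝒞(n,κ). A quadratic function is even determined by its values at the n+1 base points and their pairwise midpoints. Its optimum is thus hit exactly after O(n²) evaluations.

## 6. DISCUSSION AND OUTLOOK

On 𝒞(n,κ) with polynomial κ, no scheme based on Gaussian mutation alone beats the (1,2) ES of Section 5 by more than a polylogarithmic factor in the worst case. On suitable quadratic forms, recombination is exponentially faster than every mutation-only algorithm. To remove the worst-case cost of ill-conditioning, an algorithm must therefore use more than isotropic mutations and their function values.

Two restrictions of Theorem 2 remain. First, Gaussian mutations make the blocks independent, whereas a fixed mutation length couples them. Second, the slope of F in each block stays constant near the ridge, so even very short mutations are noisy. Smooth functions lack this property.

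For quadratic forms, our bound has the form exp(Ω(√(ln κ · ln m))), where m is the block dimension. It is superpolynomial in n and ln κ, but it is not a fixed power of κ. We do not know whether some mutation-only algorithm minimizes all positive definite quadratic forms with poly(n)·κ^{o(1)} evaluations.

## REFERENCES

- Y. Dorn et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- C. Dwork, G. Rothblum, S. Vadhan (2010). Boosting and differential privacy. *FOCS*.
- A. Edelman (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.
- N. Hansen, A. Ostermeier (1996). Adapting arbitrary normal mutation distributions in evolution strategies: the covariance matrix adaptation. *IEEE ICEC*.
- J. Jägersküpper (2006a). Probabilistic runtime analysis of (1+,λ) ES using isotropic mutations. *GECCO*.
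- J. Jägersküpper (2006b). How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoret. Comput. Sci.* 361.
- J. Jägersküpper (2008). Lower bounds for randomized direct search with isotropic sampling. *Oper. Res. Lett.* 36.
- P. K. Lehre, C. Witt (2012). Black-box search by unbiased variation. *Algorithmica* 64.
- D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto (2021). Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578.
- D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto (2022). Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467.
- Y. Nesterov, V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
- V. Yu. Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59.
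- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* 18.
- O. Teytaud, S. Gelly (2006). General lower bounds for evolutionary algorithms. *PPSN*.
- C. Witt (2006). Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evol. Comput.* 14.

## APPENDIX

**Proof of Lemma 1.** Write x = Xe and x′ = X′e′ with unit vectors e and e′, and let Δ := x′ − x. By (3), |c| = O(βX′). The step changes by

d := c₀e − ce′ = (c₀ − c)e′ + c₀(e − e′).

Since |e − e′| ≤ 2|Δ|/X, we have |d| = O(βℓ). The Jacobian determinant is (1 − c/X′)^{m−1}, and ⟨e′,Δ⟩ = (X⟨e,Δ⟩ + |Δ|²)/X′. The logarithm of the ratio in question is therefore

−(m/ℓ²)(⟨d,Δ⟩ + |d|²/2) + (m−1)·ln(1 − c/X′)

= −(m/ℓ²)(c₀ − cX/X′)⟨e,Δ⟩ + (c/X′)(m|Δ|²/ℓ² − m + 1) + O(mβ²).

Here c₀ − cX/X′ = (c₀ − c) + c(X′ − X)/X′ = O(βℓ). For a typical step, the whole expression is O(mγβ) = O(β√(mL)). □

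**Proof of Lemma 2.** Let ζ_τ be martingale differences bounded by H ≥ 1, and suppose that max|ζ_τ| ≤ 1/2 except with probability η. Then

Σζ_τ ≤ Σζ_τ² + L, except with probability e^{−L} + 2Hη. (4)

To see this, stop the martingale Π(1 + ζ_τ) when it reaches e^L or when some |ζ_τ| exceeds 1/2. The stopped value has mean 1, is at least −He^L, and is negative with probability at most η. So it reaches e^L with probability at most e^{−L} + Hη. Now use 1 + ζ ≥ e^{ζ−ζ²} for |ζ| ≤ 1/2.

Let Λ_τ be the log-likelihood ratio after τ observations. Under (P+Q)/2, the process π_τ := tanh(Λ_τ/2) is a martingale in [−1,1] that starts at 0. We work under this law and put S′ := Σ(Δπ_τ)².

(a) The event E that Λ ever exceeds 2ε satisfies e^{2ε}Q(E) ≤ P(E) ≤ e^εQ(E) + δ. It thus has probability O(δ/ε) under both laws. By symmetry, |Λ| ≤ 2ε and |π| ≤ ε hold throughout, except with probability O(δ/ε).

Apply (4) to ζ_τ := −π_{τ−1}Δπ_τ/(4ε²). On the good event,

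Σζ_τ ≥ S′/(8ε²) − 1/8 and Σζ_τ² ≤ S′/(16ε²).

Hence S′ = O(Lε²). On this event we also have S = O(S′).

(b) We always have |Δπ_τ| ≤ |ΔΛ_τ|/2. Applying (4) to ζ_τ := ±Δπ_τ/ε shows that the final value satisfies |π| ≤ ε(L + 1/4), except with probability O(e^{−L} + δ/ε). Then the final |Λ| is at most 4Lε, which gives the claimed closeness. □
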